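\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eop}{\hfill\rule{6pt}{6pt}\medskip}
\begin{document}

\begin{center}
{\bf\large The detection limit for testing the equality of error distributions from many GARCH models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\abstractname}{{}}
\begin{abstract}
\noindent{\bf Abstract.}
Consider $k$ independent GARCH series of length $n$, each with its own unknown parameters and error distribution. We determine, up to constants, the smallest root mean square $L^2$ distance between the error distribution functions that a test of equality can detect. For error densities of Sobolev smoothness $s\ge0$ and for $2\le k\le\exp(n^a)$, $a<1/3$, it is
\[
n^{-1/2}k^{-1/4}+(n\log k)^{-(s+1)/2}.
\]
The first term is the rate of the classical $k$-sample problem, in which the errors are observed. The second is a loss of information that no bias correction or bootstrap can remove. For $s>0$ it dominates once $k$ exceeds the order $n^{2s}(\log n)^{2s+2}$, and further series then help only logarithmically. The rate is attained by a statistic whose estimation bias is removed to an order growing with $n$ and $k$. As $k\to\infty$, a studentized version is asymptotically standard normal under the null hypothesis, with no smoothness condition on the error density, and it adapts to $s$. We also find the minimax rate for estimating a common error distribution.
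\end{abstract}

\section{Introduction}

The conditionally heteroskedastic models of Engle (1982) and Bollerslev (1986) split a financial return into a predictable volatility and an error. The volatility parameters vary from asset to asset, and it is natural to ask whether the errors nevertheless follow one law. If they do, information on that law can be pooled across assets.

Inference on the errors has to rely on residuals. For a single GARCH series, residual empirical processes and the tests built on them were studied by Berkes and Horv\'ath (2003), Koul and Ling (2006), Klar {\it et al.} (2012) and Andreou and Werker (2015). In this theory, estimating the parameters changes limit distributions but not rates. For regression, Efromovich (2005) showed that residuals can replace the errors even in sharp minimax density estimation.

The comparison of $k$ observed samples was treated by Kiefer (1959) and by Puri (1964), who extended the theorem of Chernoff and Savage (1958). Chandra and Taniguchi (2003) carried the two-sample rank theory over to ARCH residuals, and Chandra (2008) considered $k$ independent GARCH models. There $k$ is fixed, although a market may list more assets than there are observations on each. Tests with $k\to\infty$ have been developed for directly observed data by Zhan and Hart (2014), Kim (2021), and Jim\'enez-Gamero and Franco-Pereira (2021). For GARCH errors we know of no such test, and of no bound on what a test can achieve.

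Chandra (2008) regards the GARCH problem as an extension of Puri's. We ask how much is lost in passing from one to the other. With observed errors, differences of size $n^{-1/2}k^{-1/4}$ can be detected. We prove that with GARCH observations the limit is
\begin{equation}\label{rate}
\rho_{n,k}=n^{-1/2}k^{-1/4}+(n\log k)^{-(s+1)/2},
\end{equation}
with matching upper and lower bounds, logarithm included. The second term has a simple source. The scale of a series can be found only to within about $n^{-1/2}$. A ripple of frequency $M$ in the density of the logarithm of the absolute error therefore loses its phase, except for a trace that is exponentially small in $M^2/n$. With $k$ series this trace is usable up to $M\asymp(n\log k)^{1/2}$ and no further.

The $k$ parameter vectors are incidental parameters in the sense of Neyman and Scott (1948). In panel models with a parametric likelihood, Bonhomme {\it et al.} (2024) remove their effect to any fixed order, and Beyhum {\it et al.} (2026) give an infinite-order correction for average effects. Here the likelihood is unknown and the target is a whole distribution function. The scale $(n\log k)^{-1/2}$ was found by Vinayak {\it et al.} (2019) for a different target, the distribution of the incidental parameters in a binomial model. For fixed $n$, the identification of a distribution up to location or scale from small samples is a classical problem; see Kagan {\it et al.} (1973). Our lower bound is a quantitative relative of the non-identifiability examples known there.

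The upper bound uses the split-sample Taylor estimator of Koltchinskii and Li (2023), the median device of Nemirovsky and Yudin (1983), predictable weights in the spirit of Ling (2007), and coupling as in Wu (2005). The main work is to let the order of the expansion grow, with dependent data and only four moments, while controlling the variance at all frequencies up to order $(n\log k)^{1/2}$.

Section 2 constructs the statistics, and Section 3 gives the assumptions and main results. Section 4 exhibits a least favourable pair of error distributions. All proofs are in Section 5.

\section{$k$ GARCH bias-corrected test statistics}

We observe $X_{j,1},\ldots,X_{j,n}$, $1\le j\le k$, from independent, stationary and non-anticipative solutions of
\begin{equation}\label{model}
X_{j,t}=\sigma_{j,t}\varepsilon_{j,t},\qquad
\sigma_{j,t}^2=\omega_j+\sum_{i=1}^p\alpha_{j,i}X_{j,t-i}^2+\sum_{i=1}^q\beta_{j,i}\sigma_{j,t-i}^2,
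\end{equation}
where $p,q\ge1$. The parameter $\theta_{0j}=(\omega_j,\alpha_j,\beta_j)$ lies in a set $\Theta$. For each $j$ the errors are i.i.d.\ with distribution function $F_j$ and density $f_j$. We test
\[
H_0:F_1=\cdots=F_k .
\]
With $H=k^{-1}\sum_jF_j$, the departure from $H_0$ is measured by
\begin{equation}\label{D}
D^2=\frac1k\sum_{j=1}^k\int(F_j-H)^2dx=\frac1{2k^2}\sum_{j,j'}\int(F_j-F_{j'})^2dx .
\end{equation}
Up to a factor, this is the energy discrepancy of Rizzo and Sz\'ekely (2010).

We work with Mellin transforms. Write $u=(\varsigma,\xi)\in\{-1,1\}\times\mathbb R$ and $z=\frac12+\ii\xi$, and put
\[
\Phi(x;u)=I(\varsigma x>0)|x|^z,\qquad \varphi_j(u)=E\Phi(\varepsilon_{j,t};u).
\]
Let $\mathcal H$ be the real Hilbert space of complex functions of $u$ with
\[
\|v\|^2=\sum_\varsigma\int|v(\varsigma,\xi)|^2\frac{d\xi}{2\pi|z|^2}.
\]
By Plancherel's theorem, $(\mathcal Mg)(u)=z\int_0^\infty g(\varsigma y)y^{z-1}dy$ defines an isometry of real $L^2(\mathbb R)$ into $\mathcal H$. It maps the indicator of the interval between $0$ and $x$ to $\Phi(x;\cdot)$. Hence $\int(F_j-F_{j'})^2dx=\|\varphi_j-\varphi_{j'}\|^2$.

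We now estimate $\varphi_j$ from the $j$th series, and drop the index $j$. Let $A_\theta(y)=\sum\alpha_iy^i$ and $B_\theta(y)=1-\sum\beta_iy^i$. Define $c_0(\theta)=\omega/B_\theta(1)$, $\sum_{i\ge1}c_i(\theta)y^i=A_\theta(y)/B_\theta(y)$, and
\[
h_t(\theta)=c_0(\theta)+\sum_{i\ge1}c_i(\theta)X_{t-i}^2 ,
\]
so that $\sigma_t^2=h_t(\theta_0)$ (Berkes {\it et al.} (2003)). The construction uses positive constants $\varrho,b,R_0,R_1,c$, which are fixed in Section 5, and a number $\eta\in(0,1)$. The predictable weight
\[
w_t=\min\{1,(2-S_t/b)_+\},\qquad S_t=\sum_{i\ge1}\varrho^iX_{t-i}^2,
\]
discards the times that follow large observations. To normalize it we enlarge the parameter to $\vartheta=(\theta,\nu)$, with true value $\vartheta_0=(\theta_0,\nu_0)$, $\nu_0=1/Ew_t$. Let $\Omega$ be the open complex $R_0$-neighbourhood of $\Xi=\Theta\times[1,2]$. Let $\mathbb B$ be the space of functions holomorphic on $\Omega$ and continuous on its closure, with the supremum norm $\|\cdot\|_\infty$. Set
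\begin{align*}
Q_t(\vartheta)&=w_t\{\tfrac12h_t(\theta)^2-X_t^2h_t(\theta)+\tfrac12\nu^2\}-\nu, &Q&=EQ_t,\\
\Psi_t(\vartheta;u)&=\nu w_t\,\Phi(X_t;u)\,h_t(\theta)^{-z/2}, &\Psi&=E\Psi_t,
\end{align*}
with $\Psi_t=0$ when $w_t=0$. Then $\vartheta_0$ is a critical point of $Q$, and $\Psi(\vartheta_0;u)=\varphi(u)$. Thus $\varphi$ is an analytic function of the two means $Q$ and $\Psi$, and we estimate the terms of its Taylor series.

For an interval $I$ of times, let $\hat Q_I$ and $\hat\Psi_I$ be the averages of $Q_t$ and $\Psi_t$ over the last $\lfloor|I|/2\rfloor$ times of $I$, computed with the observations before $I$ set to zero. Put
\[
\lambda=\log k,\qquad \ell=\lceil3\log(nk)\rceil,\qquad m=c\,(n\lambda)^{1/2}.
\]
\begin{enumerate}
\item Take nine consecutive segments $I_0,\ldots,I_8$ of length $\lfloor n/9\rfloor$.
\item Take $\lceil16\log(8k/\eta)\rceil$ disjoint subintervals $I$ of $I_0$ of the largest possible equal length. Let $\tilde Q$ be that one of the $\hat Q_I$ which is the centre of the smallest closed ball containing more than half of them. Let $\tilde\vartheta$ minimize $\tilde Q$ on $\Xi$.
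\item For $G\in\mathbb B$ near $\tilde Q$, let $Z(G)$ be the unique zero of $\nabla G$ in the complex ball $|\vartheta-\tilde\vartheta|\le R_1$. For $\Gamma,y_1,\ldots,y_l\in\mathbb B$ put $P_0(\Gamma)=\Gamma(Z(\tilde Q))$ and
\[
P_l(\Gamma)[y_1,\ldots,y_l]=\frac1{l!}\,\frac{\partial^l}{\partial t_1\cdots\partial t_l}\,
\Gamma\Bigl(Z\bigl(\tilde Q+\textstyle\sum_it_iy_i\bigr)\Bigr)\Big|_{t_1=\cdots=t_l=0}.
\]
This is linear in $\Gamma$ and in each $y_i$, and is found by implicit differentiation.
\item For each $1\le l\le\ell$ take disjoint subintervals $I_{l,1},\ldots,I_{l,l}$ of $I_2$ of the largest possible equal length, and set
\begin{equation}\label{est}
\hat\varphi^{1}(u)=I(|\xi|\le m)\sum_{l=0}^{\ell}P_l\bigl(\hat\Psi_{I_1}(\cdot\,;u)\bigr)\bigl[\hat Q_{I_{l,1}}-\tilde Q,\ldots,\hat Q_{I_{l,l}}-\tilde Q\bigr].
\end{equation}
\item Obtain $\hat\varphi^2,\hat\varphi^3,\hat\varphi^4$ in the same way from $(I_3,I_4)$, $(I_5,I_6)$, $(I_7,I_8)$. If $Z$ is not well defined and holomorphic near $\tilde Q$, set all four to zero.
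\end{enumerate}

The term $l=0$ of (\ref{est}) is a weighted empirical Mellin transform of residuals, and the other terms remove its bias. Restoring $j$, let
\[
U_j=\frac{\hat\varphi_j^1+\hat\varphi_j^2}2,\quad U_j'=\frac{\hat\varphi_j^1-\hat\varphi_j^2}2,\quad
W_j=\frac{\hat\varphi_j^3+\hat\varphi_j^4}2,\quad W_j'=\frac{\hat\varphi_j^3-\hat\varphi_j^4}2 .
\]
With bars denoting averages over $j$, the test statistics are
\[
\hat T=\frac1k\sum_{j=1}^k\langle U_j-\bar U,W_j-\bar W\rangle,\qquad
\hat{\mathcal L}=\frac{k\hat T}{\hat\Sigma^{1/2}},\qquad \hat\Sigma=\sum_{j=1}^k\langle U_j',W_j'\rangle^2 .
\]

\section{Optimality and asymptotic properties of $\hat T$ and $\hat{\mathcal L}$}

For one series let $Y_t=(X_t^2,\ldots,X_{t-p+1}^2,\sigma_t^2,\ldots,\sigma_{t-q+1}^2)^T$. Model (\ref{model}) can be written as
\[
Y_t=\Delta_tY_{t-1}+\omega(\varepsilon_t^2e_1+e_{p+1}),
\]
where the $e_i$ are coordinate vectors. Row $1$ of $\Delta_t$ is $\varepsilon_t^2(\alpha,\beta)$, row $p+1$ is $(\alpha,\beta)$, and the other rows shift the coordinates. Fix $r\ge2$, $\kappa\in(0,1]$, $L>0$ and $0\le s\le\bar s$. The following conditions are imposed on every series.

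\medskip\noindent{\bf Assumption 1}
\begin{itemize}
\item[(A.1)] $E\varepsilon_t^2=1$ and $E|\varepsilon_t|^{2r}\le L$.
\item[(A.2)] $f\le L$.
\item[(A.3)] $\sum_\varsigma\int(1+|\xi|)^{2s}|\varphi(\varsigma,\xi)|^2d\xi\le L$.
\end{itemize}

With $r=2$, (A.1) is the usual fourth moment condition. Condition (A.3) bounds the Sobolev norm of order $s$ of $y\mapsto e^{3y/2}f(\pm e^y)$. For integer $s$ it amounts to bounds on $\int\{x^{i+1}f^{(i)}(x)\}^2dx$, $0\le i\le s$. For $s=0$ it follows, with a larger $L$, from (A.1) and (A.2), so this case requires no smoothness.

\medskip\noindent{\bf Assumption 2}
\begin{itemize}
\item[(B.1)] $\Theta$ is a compact subset of $(0,\infty)^{p+q+1}$. For $\theta\in\Theta$, $\sum\beta_i<1$, and $A_\theta$ and $B_\theta$ have no common root.
\item[(B.2)] $\Theta$ has an interior point $\theta^*=(\omega^*,\alpha^*,\beta^*)$ with $\sum\alpha_i^*+\sum\beta_i^*<1$.
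\item[(B.3)] $\theta_0\in\Theta$ and $E|\Delta_t\cdots\Delta_1|^\kappa\le Le^{-t/L}$ for $t\ge1$, where $|\cdot|$ is the operator norm.
\end{itemize}

Condition (B.1) ensures identifiability, and (B.2) is used only for lower bounds. Condition (B.3) is a uniform version of strict stationarity. Any model with a negative top Lyapunov exponent satisfies it for some $\kappa$ and $L$ (Berkes {\it et al.} (2003)), so the returns may have infinite variance.

Let $\rho^*_{n,k}$ be the infimum of those $\rho$ for which some test satisfies
\[
\sup_{H_0}P(\mbox{reject})+\sup_{D\ge\rho}P(\mbox{accept})\le\eta ,
\]
where the suprema are over all $k$-tuples of models satisfying Assumptions 1 and 2. Let $\rho^{\rm obs}_{n,k}$ be the same quantity when the $\varepsilon_{j,t}$ are observed instead of the $X_{j,t}$.

Fix $a\in(0,1/3)$. From now on
\begin{equation}\label{range}
n\ge n_0,\qquad 2\le k\le\exp(n^a),
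\end{equation}
and $L\ge L_0(\Theta,\kappa,r,\bar s)$, so that the class contains the examples used for the lower bounds. The number $n_0$ and the generic constant $K$ depend only on $\Theta,\kappa,r,L,\bar s,a$ and $\eta$.

\medskip\noindent{\bf Theorem 1.} {\it Under Assumptions 1 and 2 and (\ref{range}), with $\rho_{n,k}$ as in (\ref{rate}),
\[
K^{-1}\rho_{n,k}\le\rho^*_{n,k}\le K\rho_{n,k},\qquad
K^{-1}n^{-1/2}k^{-1/4}\le\rho^{\rm obs}_{n,k}\le Kn^{-1/2}k^{-1/4}.
\]
The upper bound for $\rho^*_{n,k}$ is attained by rejecting $H_0$ when $\hat T$ exceeds a suitable constant multiple of $\rho_{n,k}^2$.}

\medskip\noindent{\bf Remark 1.} For $s>0$, the GARCH problem has the classical rate if and only if $k=O(n^{2s}(\log n)^{2s+2})$. For $s=0$ it has the classical rate only for bounded $k$: the gain $k^{-1/4}$ from having many samples is reduced to $(\log k)^{-1/2}$.

\medskip
The critical value in Theorem 1 depends on $s$. For large $k$ it can be replaced by a normal quantile.

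\medskip\noindent{\bf Theorem 2.} {\it Let $r>2$. Consider any sequence of $k$-tuples of models satisfying Assumptions 1 and 2 and (\ref{range}), with $k\to\infty$.
\begin{itemize}
\item[(i)] Under $H_0$, $\hat{\mathcal L}\stackrel d\longrightarrow\mathcal N(0,1)$.
\item[(ii)] If $D/\rho_{n,k}\to\infty$, then $\hat{\mathcal L}\to\infty$ in probability.
\end{itemize}}

\noindent{\bf Remark 2.} The statistic $\hat{\mathcal L}$ depends on $\bar s$ but not on $s$. The one-sided normal test therefore has asymptotically exact size uniformly over the class with $s=0$, and it is rate optimal for all $s\in[0,\bar s]$ at once. By (A.2), Kiefer's discrepancy $k^{-1}\sum_j\int(F_j-H)^2dH$ is at most $LD^2$, so the power statements also hold with it in place of $D^2$.

\medskip
The same arguments show how much can be gained by pooling.

\medskip\noindent{\bf Corollary 1.} {\it Under the conditions of Theorem 1, suppose that $F_1=\cdots=F_k=F$, and let $\epsilon_{n,k}=(nk)^{-1/2}+(n\log k)^{-(s+1)/2}$. Some estimator satisfies $\sup_{H_0}P(\|\hat F-F\|_{L^2}>K\epsilon_{n,k})\le\eta$, and every estimator satisfies $\sup_{H_0}P(\|\hat F-F\|_{L^2}\ge\epsilon_{n,k}/K)\ge1/4$.}

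\medskip\noindent{\bf Remark 3.} The rates are unchanged for unequal lengths $n\le n_j\le Ln$, because discarding observations cannot help. We do not determine the rate beyond the range (\ref{range}). The statistics are designed to attain the rate; their constants are not optimized, and their finite sample performance is not studied here.

\section{A least favourable example}

The second term in (\ref{rate}) already appears for symmetric perturbations of the normal law. Let $f_0$ be the standard normal density. For $M\ge1$ set
\begin{equation}\label{ripple}
f_\pm(x)=f_0(x)\bigl\{1\pm\tfrac12M^{-s}\cos(M\log|x|+\chi)\bigr\},
\end{equation}
where $\chi$ is chosen so that $\int f_0(x)\cos(M\log|x|+\chi)dx=0$. Let $v_\pm$ be the variance of $f_\pm$, and let $F_\pm$ be the corresponding distribution function rescaled to variance one.

Put $\theta_\tau=(\tau^2\omega^*,\tau^2\alpha^*,\beta^*)$. By (B.2) there is $\tau_0\in(0,1/2)$ such that $\Theta^*=\{\theta_\tau:|\tau-1|\le\tau_0\}$ lies in $\Theta$ and $(1+\tau_0)^2\sum\alpha_i^*+\sum\beta_i^*<1$.

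\medskip\noindent{\bf Proposition 1.} {\it Let $n\ge n_0$ and $16n^{1/2}\le M\le n$.
\begin{itemize}
\item[(i)] The models $(\theta,F_\pm)$, $\theta\in\Theta^*$, satisfy Assumptions 1 and 2.
\item[(ii)] $\inf_{\tau>0}\|F_+-F_-(\cdot/\tau)\|_{L^2}\ge K^{-1}M^{-s-1}$.
\item[(iii)] There are priors $\pi_\pm$ on $\Theta^*$ such that the laws of $(X_1,\ldots,X_n)$ under $(\pi_+,F_+)$ and $(\pi_-,F_-)$ are within total variation distance
\[
8\exp\{-M^2/(256n)\}+Ke^{-n/K}.
\]
\end{itemize}}

When $M$ is a large multiple of $(n\log k)^{1/2}$, the bound in (iii) is small even after multiplication by $k$. A market in which all errors follow $F_+$ then cannot be told from one in which a specified half follow $F_-$.

By (ii), the two laws differ in shape, so the obstruction is not produced by the convention $E\varepsilon_t^2=1$. Moreover, $\Theta^*$ is one-dimensional. A single unknown scale factor per series thus causes the whole loss, and by Theorem 1 the other $p+q$ parameters cost nothing further in rate.

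\section{Proofs and auxiliary lemmas}

We write $\|\cdot\|_r$ for the $L^r(P)$ norm, applied to the norm of the variable when it takes values in $\mathbb B$ or $\mathcal H$. Put $\bar\xi=1+|\xi|$ and $\rho=\rho_{n,k}$. By (\ref{range}), $\ell^3=o(n)$. Since we shall take $c\le1$, this gives
\begin{equation}\label{small}
m+\ell^2=o(n/\ell).
\end{equation}
Lemmas 1--5 concern a single series.

We first fix $\varrho$, $b$ and $R_0$. Let $Y'$ be a second stationary solution driven by the same errors as $Y$ after time $0$. Iterating the recursion and using (B.3), we get
\begin{equation}\label{forget}
E|Y_t|^\kappa\le K,\qquad E|Y_t-Y_t'|^\kappa\le Ke^{-t/K}.
\end{equation}
Since $\sum\beta_i\le1-1/K$ on $\Theta$, Cauchy's inequality gives $\varrho<1$ such that $|c_i(\theta)|+|\nabla c_i(\theta)|\le K\varrho^{2i}$ on a complex neighbourhood of $\Theta$. By (\ref{forget}) we can choose $b$ with $P(S_t\le b)\ge1/2$ in every model. Then $\nu_0\in[1,2]$.

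Regard $h_t,S_t,w_t$ as functions $h,S,w$ of the nonnegative sequence $x_t=(X_{t-i}^2)_{i\ge1}$, and use the metric $d(x,x')=\sum_i\varrho^i|x(i)-x'(i)|$. On the convex set $\{S\le3b\}$, the function $h$ is bounded and is Lipschitz in both $\theta$ and $x$. It is real for real $\theta$, and at least $\min_\Theta\omega$ for $\theta\in\Theta$. We can therefore choose $R_0$ so that, on the $2R_0$-neighbourhood $\Omega'$ of $\Xi$ and for $S\le3b$,
\begin{equation}\label{h}
K^{-1}\le{\rm Re}\,h(\theta)\le|h(\theta)|\le K,\qquad|\arg h(\theta)|\le K|{\rm Im}\,\theta| .
\end{equation}
For $\vartheta\in\Omega'$ we have
\begin{equation}\label{factor}
Q_t=a_1(x_t)+\varepsilon_t^2a_2(x_t),\qquad
\Psi_t=\Phi(\varepsilon_t;u)\,a_3(x_t),\quad a_3=\nu w\{h(\theta_0)/h(\theta)\}^{z/2}.
\end{equation}
As $w=0$ for $S\ge2b$, (\ref{h}) shows that $a_1$ and $a_2$ are bounded by $K$ and $K$-Lipschitz. It also shows that $a_3$ is bounded by $Ke^{K\bar\xi|{\rm Im}\,\theta|}$ and has Lipschitz constant at most $K\bar\xi e^{K\bar\xi|{\rm Im}\,\theta|}$.

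\medskip\noindent{\bf Lemma 1.} {\it If $g$ is bounded by $A_0$ and $A_1$-Lipschitz, then for any function $G$,
\[
\Bigl\|\frac1N\sum_{t=1}^N\bigl[G(\varepsilon_t)g(x_t)-E\{G(\varepsilon_t)g(x_t)\}\bigr]\Bigr\|_r
\le\frac K{N^{1/2}}\bigl\{A_0\|G(\varepsilon_1)\|_r+A_1|EG(\varepsilon_1)|\bigr\}.
\]}

\noindent{\bf Proof.} Split the summand as $\{G(\varepsilon_t)-EG\}g(x_t)+EG\,\{g(x_t)-Eg\}$. The first terms are martingale differences, and Burkholder's inequality applies to them.

For the second terms, let $\mathcal F_t$ be generated by the errors up to time $t$. Obtain $x_t'$ by replacing the errors up to time $t-i$ with independent copies. By (\ref{forget}), $Ed(x_t,x_t')^\kappa\le Ke^{-i/K}$. Since $\min(1,d)^r\le d^\kappa$,
\[
\|E\{g(x_t)|\mathcal F_{t-i}\}-Eg\|_r\le\|g(x_t)-g(x_t')\|_r\le K(A_0+A_1)e^{-i/K}.
\]
Write $g(x_t)-Eg=\sum_{i\ge1}[E\{g(x_t)|\mathcal F_{t-i}\}-E\{g(x_t)|\mathcal F_{t-i-1}\}]$. For fixed $i$ the brackets are martingale differences in $t$. Apply Burkholder's inequality again and sum over $i$. \eop

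\noindent{\bf Lemma 2.} {\it We have $Q(\vartheta)-Q(\vartheta_0)\ge|\vartheta-\vartheta_0|^2/K$ on $\Xi$. There are constants $R_1,R_2>0$ such that, for $G\in\mathbb B$ with $\|G-Q\|_\infty<2R_2$, the gradient $\nabla G$ has exactly one zero $Z(G)$ in the ball $|\vartheta-\vartheta_0|\le2R_1$. The map $Z$ is holomorphic, and}
\[
|Z(G)-\vartheta_0|\le K\|G-Q\|_\infty\le R_1/2 .
\]

\noindent{\bf Proof.} Since $E\varepsilon_t^2=1$,
\begin{equation}\label{Q}
Q(\vartheta)-Q(\vartheta_0)=\tfrac12E[w_t\{h_t(\theta)-h_t(\theta_0)\}^2]+\tfrac12(\nu-\nu_0)^2Ew_t .
\end{equation}
Let $\mathcal A$ consist of the sequences $((c_i(\theta)-c_i(\theta'))/|\theta-\theta'|)_{i\ge0}$, for $\theta\ne\theta'$ in $\Theta$, and $(v^T\nabla c_i(\theta))_{i\ge0}$, for $\theta\in\Theta$ and real unit vectors $v$. This set is closed under coordinatewise limits and is dominated by $K\varrho^{2i}$. It is therefore compact in the norm $\sup_i\varrho^{-i}|g_i|$.

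The set $\mathcal A$ does not contain zero. For the first kind of sequence, this is because $A_\theta/B_\theta$ determines the coprime pair $(A_\theta,B_\theta)$, after which $c_0$ determines $\omega$. For the second kind, a vanishing directional derivative gives $\dot AB=A\dot B$, so $B$ divides $\dot B$. As $\deg\dot B\le\deg B$ and $\dot B(0)=0$, we get $\dot B=0$, then $\dot A=0$ and $\dot\omega=0$.

Fix $g\in\mathcal A$ and let $\ell_t(g)=g_0+\sum_{i\ge1}g_iX_{t-i}^2$. If $g_i=0$ for all $i\ge1$, this is a nonzero constant. Otherwise let $i\ge1$ be the first index with $g_i\ne0$. Conditioning on $\mathcal F_{t-i-1}$ and using (A.2) gives $P(|\ell_t(g)|\le\delta)\le K(\delta/|g_i|)^{1/2}$. Since $P(w_t=1)\ge1/2$, the infimum over all models of $\{Ew_t\ell_t(g)^2\}^{1/2}$ is positive. This infimum is $(1+2b)$-Lipschitz in $g$, so it is bounded away from zero on $\mathcal A$. By (\ref{Q}), the first assertion follows, and also $\nabla Q(\vartheta_0)=0$ and $H_Q:=\nabla^2Q(\vartheta_0)\ge K^{-1}{\rm Id}$.

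Take $R_1\le R_0/4$. On the ball $|\vartheta-\vartheta_0|\le2R_1$, Cauchy's inequality shows that the derivative of $\vartheta\mapsto\vartheta-H_Q^{-1}\nabla G(\vartheta)$ has norm at most $K(R_1+\|G-Q\|_\infty)$. This map moves $\vartheta_0$ by at most $K\|G-Q\|_\infty$. If first $R_1$ and then $R_2$ are chosen small, it is a $\frac12$-contraction of the ball, and its fixed point satisfies the stated bound. The fixed point is a uniform limit of iterates that are holomorphic in $G$. \eop

We next replace the block averages by independent ones. For each interval $I$ used in Section 2, let $X^I$ be the stationary solution driven by the actual errors on $I$ and by fresh independent errors before $I$. Let $Q_I^\circ$ and $\Psi_I^\circ$ be the averages of $Q_t$ and $\Psi_t$ over the same times as before, computed from the whole past of $X^I$. They have means $Q$ and $\Psi$, and they are independent for disjoint intervals.

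Apply Lemma 1 and (\ref{factor}) at each point of $\Omega'$. Together with the mean value inequality $\|G\|_\infty^r\le K\int_{\Omega'}|G|^r$ for holomorphic $G$, they give
\begin{gather}
\|Q_I^\circ-Q\|_r\le K|I|^{-1/2},\qquad
|\Psi(\vartheta;u)|\le K|\varphi(u)|e^{K\bar\xi|\vartheta-\vartheta_0|},\label{mom1}\\
\|\Psi_I^\circ(\vartheta;u)-\Psi(\vartheta;u)\|_r\le K|I|^{-1/2}\{1+\bar\xi|\varphi(u)|\}e^{K\bar\xi|\vartheta-\vartheta_0|}.\label{mom2}
\end{gather}
Define $\varphi^{\circ1},\ldots,\varphi^{\circ4}$ as in (\ref{est}), using $Q_I^\circ$ and $\Psi_I^\circ$ but keeping the actual $\tilde Q$. Since $\tilde Q$ depends only on errors up to the end of $I_0$, these four variables are i.i.d.\ given $\tilde Q$.

\medskip\noindent{\bf Lemma 3.} {\it For a suitable $\delta_n=K(\lambda/n)^{1/2}$, the event $\mathcal E=\{\|\tilde Q-Q\|_\infty\le\delta_n\}$ satisfies
\[
P(\mathcal E^c)\le\Bigl(\frac\eta{8k}\Bigr)^2+\frac K{(nk)^2},\qquad
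P\Bigl(\mathcal E,\ \max_i\|\hat\varphi^i-\varphi^{\circ i}\|>\frac1{(nk)^2}\Bigr)\le\frac K{(nk)^2}.
\]
On $\mathcal E$, the map $Z$ of Section 2 agrees near $\tilde Q$ with that of Lemma 2.}

\medskip\noindent{\bf Proof.} Let $t$ be one of the averaged times in $I$, and let $\hat x_t$ be $x_t$ with the observations before $I$ set to zero. By (\ref{forget}), the distance $d(\hat x_t,x_t^I)+|\sigma_t^2-(\sigma_t^I)^2|$ has $\kappa$th moment at most $Ke^{-|I|/K}$. There are at most $K\ell^2$ intervals, each of length at least $n/(K\ell)$. Hence, outside an event of probability $K(nk)^{-2}$, all these distances are at most $e^{-n/(K\ell)}$ and $\max_{1\le t\le n}\varepsilon_t^2\le(nk)^2$.

In that case, if either of the two weights at time $t$ is nonzero, both values of $S$ are at most $3b$ and both variances lie in $[K^{-1},K]$. By (\ref{h}) and (\ref{small}), for $|\xi|\le m$,
\begin{equation}\label{couple}
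\begin{gathered}
\|\hat Q_I-Q_I^\circ\|_\infty+\|\hat\Psi_I(\cdot\,;u)-\Psi_I^\circ(\cdot\,;u)\|_\infty\le e^{-n/(K\ell)},\\
\|Q_I^\circ\|_\infty\le K(nk)^2,\qquad\|\Psi_I^\circ(\cdot\,;u)\|_\infty\le Knk\,e^{Km}.
\end{gathered}
\end{equation}

By (\ref{mom1}), each $Q_I^\circ$ corresponding to step 2 is within $K(\lambda/n)^{1/2}$ of $Q$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of them except with probability $(\eta/8k)^2$. If more than half of the $\hat Q_I$ are within $\delta$ of $Q$, then $\tilde Q$ is within $3\delta$ of $Q$. With (\ref{couple}), this proves the first bound. On $\mathcal E$, Lemma 2 gives $|\tilde\vartheta-\vartheta_0|\le K\delta_n^{1/2}\le R_1/2$, which proves the assertion about $Z$.

Work on $\mathcal E$ and let $0<R\le R_2$. Apply Cauchy's formula on the polydisc $|t_i|\le R/(l\|y_i\|_\infty)$. Since $l^l/l!\le e^l$,
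\begin{equation}\label{cauchy}
|P_l(\Gamma)[y_1,\ldots,y_l]|\le\Bigl(\frac eR\Bigr)^l\prod_{i=1}^l\|y_i\|_\infty\int|\Gamma|\,d\pi .
\end{equation}
Here $\pi$ is a probability measure on $\Omega$ that does not depend on $\Gamma$. By Lemma 2 it is carried by $\{|\vartheta-\vartheta_0|\le K(R+\delta_n)\}$.

Take $R=R_2$ and change the arguments in (\ref{est}) one at a time. By (\ref{couple}),
\[
\|\hat\varphi^i-\varphi^{\circ i}\|\le\exp\{Km+K\ell^2-n/(K\ell)\},
\]
which is at most $(nk)^{-2}$ by (\ref{small}). \eop

Fix $\zeta>0$ with $\zeta\le1/(8\bar s+6)$, and with $\zeta<1/2-1/r$ if $r>2$. Let $\Pi$ denote multiplication by $I(|\xi|\le m)$. The next lemma is the main estimate.

\medskip\noindent{\bf Lemma 4.} {\it Let $c$ be a sufficiently small constant. Conditionally on $\tilde Q$, on $\mathcal E$, the variable $\varphi^\circ=\varphi^{\circ1}$ and its mean $\mu$ satisfy
\begin{itemize}
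\item[(i)] $\|\varphi^\circ-\mu\|_r^2\le V:=K\min\{k^\zeta/n,\ k^{1/2}\rho^2\}$;
\item[(ii)] $\|\mu-\Pi\varphi\|\le K(nk)^{-2}$;
\item[(iii)] ${\rm Var}\langle\varphi^\circ,v\rangle\ge1/(Kn)$ for some unit vector $v\in\mathcal H$.
\end{itemize}}

\noindent{\bf Proof.} Until $c$ is chosen, the constants do not depend on $c\in(0,1]$. Fix $u$ with $|\xi|\le m$, and put $\gamma=\bar\xi(\lambda/n)^{1/2}$. Then $\gamma\le1+c\lambda\le K\lambda$.

(i) Let $y_{l,i}=Q^\circ_{I_{l,i}}-\tilde Q$ and $\bar y=Ey_{l,i}=Q-\tilde Q$. By (\ref{mom1}),
\begin{equation}\label{y}
\|y_{l,i}-\bar y\|_r\le K(l/n)^{1/2},\qquad\|y_{l,i}\|_r+\|\bar y\|_\infty\le K\{(l+\lambda)/n\}^{1/2}.
\end{equation}
Suppose that $\Gamma,y_1,\ldots,y_l$ are independent and that $\|\Gamma(\vartheta)\|_r\le Ae^{K\bar\xi|\vartheta-\vartheta_0|}$ on $\Omega$. Use (\ref{cauchy}) with $R=R_2\min(1,l/\bar\xi)$, for which $\bar\xi(R+\delta_n)\le K(l+\gamma)$. Minkowski's inequality, applied conditionally on the $y_i$, yields
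\begin{equation}\label{key}
\|P_l(\Gamma)[y_1,\ldots,y_l]\|_r\le Ae^{K\gamma}\{K(1+\bar\xi/l)\}^l\prod_{i=1}^l\|y_i\|_r .
\end{equation}
For $l=0$ the bound is $Ae^{K\gamma}$.

For any fixed $K'$, we claim that
\begin{equation}\label{sum}
\sum_{l=1}^\ell\Lambda_l\le K\gamma e^{K\gamma},\qquad
\Lambda_l=\Bigl\{K'\Bigl(1+\frac{\bar\xi}l\Bigr)\Bigl(\frac{l+\lambda}n\Bigr)^{1/2}\Bigr\}^l .
\end{equation}
Indeed,
\[
\Lambda_l\le\Bigl\{\frac{K(l+\lambda)}n\Bigr\}^{l/2}+\frac{(K\gamma)^l}{l!}+\frac{(K\gamma\lambda^{-1/2})^l}{(l!)^{1/2}} .
\]
The first terms sum to at most $K(\lambda/n)^{1/2}\le K\gamma$, because $\ell=o(n)$. The second sum to at most $K\gamma e^{K\gamma}$. By the Cauchy--Schwarz inequality the third sum to at most $K\gamma e^{K\gamma^2/\lambda}$, and $\gamma^2/\lambda\le K\gamma$. This proves (\ref{sum}).

Write $\Psi^\circ=\Psi^\circ_{I_1}$ and suppress $u$ in $\Psi^\circ$ and $\Psi$. By independence and multilinearity,
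\begin{align*}
\varphi^\circ(u)-\mu(u)={}&\sum_{l=0}^\ell P_l(\Psi^\circ-\Psi)[y_{l,1},\ldots,y_{l,l}]\\
&+\sum_{l=1}^\ell\sum_{i=1}^lP_l(\Psi)[y_{l,1},\ldots,y_{l,i-1},y_{l,i}-\bar y,\bar y,\ldots,\bar y].
\end{align*}
By (\ref{mom2}) and (\ref{y})--(\ref{sum}), the first sum has $L^r$ norm at most $Kn^{-1/2}\{1+\bar\xi|\varphi(u)|\}e^{K\gamma}$. In the second sum, the centred argument gains a factor $(l/\lambda)^{1/2}$ by (\ref{y}). Absorbing $l^{3/2}$ into $K'^{\,l}$ and using (\ref{mom1}), we bound the norm of that sum by
\[
K|\varphi(u)|\lambda^{-1/2}\gamma e^{K\gamma}=Kn^{-1/2}\bar\xi|\varphi(u)|e^{K\gamma}.
\]
Therefore
\begin{equation}\label{point}
\|\varphi^\circ(u)-\mu(u)\|_r\le Kn^{-1/2}\{1+\bar\xi|\varphi(u)|\}e^{K_1\gamma},
\end{equation}
where $K_1$ does not depend on $c$. By (\ref{mom1}), (\ref{mom2}) and Lemma 2, we may enlarge $K_1$ so that also
\begin{equation}\label{circle}
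\|\Psi^\circ(Z(G))\|_r\le Ke^{K_1\gamma}\qquad\mbox{for every fixed $G$ with }\|G-Q\|_\infty\le4\delta_n .
\end{equation}
Now fix $c=\min\{1,\zeta/(2K_1)\}$, so that $e^{2K_1\gamma}\le Kk^\zeta$.

Integrate the square of (\ref{point}), using Minkowski's inequality. Splitting at $\gamma=1$ and applying (A.3), we obtain
\begin{align*}
n\|\varphi^\circ-\mu\|_r^2&\le K\sum_\varsigma\int_{|\xi|\le m}\{\bar\xi^{-2}+|\varphi(u)|^2\}e^{2K_1\gamma}d\xi\\
&\le K\{1+k^\zeta(\lambda/n)^{1/2}+k^\zeta(\lambda/n)^s\}.
\end{align*}
This is at most $Kk^\zeta$. It remains to bound it by $K(1+k^{1/2}n^{-s}\lambda^{-s-1})\le Knk^{1/2}\rho^2$. For the last term this follows from $\zeta<1/2$. The middle term is at most $Kk^{2\zeta}n^{-1/2}$, which is bounded if $n\ge k^{4\zeta}$. If $n<k^{4\zeta}$, then
\[
k^{1/2}n^{-s}\lambda^{-s-1}\ge K^{-1}k^{1/2-4\zeta s-\zeta}\ge K^{-1}k^{2\zeta}
\]
by the choice of $\zeta$. This proves (i).

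(ii) We have $E\{\varphi^\circ(u)|\Psi^\circ\}=\sum_{l\le\ell}P_l(\Psi^\circ)[\bar y,\ldots,\bar y]$. This is the Taylor polynomial of degree $\ell$ of $t\mapsto\Psi^\circ(Z(\tilde Q+t\bar y))$, evaluated at $t=1$. The value of the function there is $\Psi^\circ(\vartheta_0)$. Cauchy's remainder formula on $|t|=e$ and (\ref{circle}) give
\begin{equation}\label{taylor}
\bigl\|E\{\varphi^\circ(u)|\Psi^\circ\}-\Psi^\circ(\vartheta_0;u)\bigr\|_r\le Ke^{-\ell}e^{K_1\gamma}\le K(nk)^{-2}.
\end{equation}
Since $E\Psi^\circ(\vartheta_0;u)=\varphi(u)$ and the measure defining $\mathcal H$ is finite, (ii) follows.

(iii) Consider the plane of vectors $v=\mathcal Mg$ with $g(y)=(g_1\,{\rm sign}\,y+2g_2|y|)I(|y|\le2)$. It contains a unit vector $v$ orthogonal to $\Pi\varphi$. For $|x|\le2$ we have $\langle\Phi(x),v\rangle=g_1x+g_2x^2$. Since $P(|\varepsilon_t|\le2)\ge3/4$ and $f\le L$, it follows that $E\langle\Phi(\varepsilon_t),v\rangle^2\ge1/K$. Also $E\|\Phi(\varepsilon_t)-\Pi\Phi(\varepsilon_t)\|^2\le K/m$, so $E\langle\Pi\Phi(\varepsilon_t),v\rangle^2\ge1/K$ for $n\ge n_0$.

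The variable $\langle\Pi\Psi^\circ(\vartheta_0),v\rangle$ is an average of at most $n$ martingale differences $\nu_0w_t\langle\Pi\Phi(\varepsilon_t),v\rangle$. Its variance is therefore at least $1/(Kn)$. Conditioning does not increase variance, so (\ref{taylor}) gives (iii). \eop

The last lemma reduces lower bounds to an i.i.d.\ experiment. For $\theta_0\in\Theta^*$ and $E\varepsilon_t^2=1$, the nonnegative matrices $E(\Delta_t\cdots\Delta_1)=(E\Delta_1)^t$ decay geometrically, uniformly on $\Theta^*$. Hence (B.3) holds for $L\ge L_0$, and $E|Y_t|\le K$.

\medskip\noindent{\bf Lemma 5.} {\it There is a map $\mathcal R_n:\mathbb R^{2n}\to\mathbb R^n$, depending only on $\theta^*$, with the following property. Let $\theta_0=\theta_\tau\in\Theta^*$ and $E\varepsilon_t^2=1$, and let $xf(x)$ be absolutely continuous with $J=\int|(xf)'|dx$. Then the laws of $(X_1,\ldots,X_n)$ and $\mathcal R_n(\tau\varepsilon_{1-n},\ldots,\tau\varepsilon_n)$ are within total variation distance $KJe^{-n/K}$.}

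\medskip\noindent{\bf Proof.} We have $X_t=(\sigma_t/\tau)(\tau\varepsilon_t)$, and $\sigma_t^2/\tau^2$ obeys the recursion with parameter $\theta^*$. Let $\mathcal R_n$ run this recursion from the zero state at time $-n$ and return the last $n$ observations. Denote the resulting state, in the original units, by $Y_t'$. Then $E|Y_0-Y_0'|\le Ke^{-n/K}$.

Given $Y_0$ and $Y_0'$, couple the observations at times $1,2,\ldots$ maximally, one after another. As long as they agree, the two conditional variances at time $t$ are at least $1/K$ and differ by at most $Ke^{-t/K}|Y_0-Y_0'|$, because $\sum\beta_i^*<1$. The laws of $\varepsilon_t$ and $e^y\varepsilon_t$ are within total variation distance $J|y|$. The coupling therefore fails with conditional probability at most $KJ|Y_0-Y_0'|$. \eop

\noindent{\bf Proof of Proposition 1.} (i) The Mellin transform $\varphi_0(\xi)$ of $f_0$ does not depend on $\varsigma$. It is the Fourier transform of the Schwartz function $e^{3y/2}f_0(e^y)$, so it decreases faster than any power, and $\varphi_0(0)>0$. The transforms of $f_\pm$ are $\varphi_0\pm\psi$, where
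\[
\psi(\xi)=\tfrac14M^{-s}\{e^{\ii\chi}\varphi_0(\xi+M)+e^{-\ii\chi}\varphi_0(\xi-M)\}.
\]
Thus the integral in (A.3) is bounded uniformly in $M$. Also $f_\pm\le\frac32f_0$, and $v_\pm\to1$ as $M\to\infty$ by the Riemann--Lebesgue lemma. Multiplying a variable by $\tau$ multiplies its transform by $\tau^z$. Hence $F_\pm$ satisfy Assumption 1. Condition (B.3) was checked above.

(ii) As $v_+\to1$, it suffices to bound from below, for every $\tau>0$, the norm of
\[
(\varphi_0+\psi)-\tau^z(\varphi_0-\psi)=(1-\tau^z)\varphi_0+(1+\tau^z)\psi .
\]
If $|\log\tau|\ge1/(2M)$, then $|1-\tau^z|\ge|1-\tau^{1/2}|\ge(1+\tau^{1/2})/(KM)$. On $|\xi|\le1$ the function $\psi$ is smaller than any power of $1/M$, so the norm is at least $1/(KM)$.

If $|\log\tau|<1/(2M)$, consider $|\xi-M|\le1$. There ${\rm Re}\,\tau^z\ge0$, so $|1+\tau^z|\ge1$, while $\varphi_0(\xi)$ and $\varphi_0(\xi+M)$ are smaller than any power of $1/M$. Since $|z|\le KM$ on this range, the norm is at least $K^{-1}M^{-s-1}$.

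(iii) Let $\tau^{-2}$ have the gamma distribution with shape and rate $n$. Let $p_\pm(y)$ and $p_0(y)$ be the densities on $\mathbb R^{2n}$ of $\tau$ times an independent i.i.d.\ sample from $f_\pm$ and $f_0$, respectively. By Bayes' formula,
\[
p_+(y)=p_0(y)E\{G_y(M\log\tau)|y\},\qquad p_-(y)=p_0(y)E\{G_y(M\log\tau+\pi)|y\},
\]
where
\[
G_y(x)=\prod_{t=1}^{2n}\bigl\{1+\tfrac12M^{-s}\cos(M\log|y_t|+\chi-x)\bigr\}
\]
is positive and $2\pi$-periodic. The expectations refer to the posterior in the normal model, under which $\tau^{-2}$ is gamma with shape $2n$.

We show that $M\log\tau$ is nearly uniform modulo $2\pi$ under this posterior. Put $\beta=M^2/(64n^2)$, so that $\beta\le1$ and $n\beta\ge4$. For integers $l\ge1$,
\[
\bigl|E(e^{\ii lM\log\tau}|y)\bigr|=\frac{|\Gamma(2n+\ii lM/2)|}{\Gamma(2n)}
=\prod_{i\ge0}\Bigl\{1+\frac{l^2M^2}{4(2n+i)^2}\Bigr\}^{-1/2}\le(1+l^2\beta)^{-n},
\]
where $\Gamma$ is here the gamma function and we kept only the first $2n$ factors. By Bernoulli's inequality,
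\[
\sum_{l\ge1}(1+l^2\beta)^{-n}\le(1+\beta)^{-n/2}\sum_{l\ge1}\frac2{n\beta l^2}\le e^{-n\beta/4}.
\]
So the posterior density of $M\log\tau$ modulo $2\pi$, relative to the uniform law, differs from $1$ by at most $\epsilon=2e^{-M^2/(256n)}\le2/e$.

Let $\bar p(y)$ be $p_0(y)$ times the mean of $G_y$ over a period. Positivity of $G_y$ gives $|p_\pm-\bar p|\le\epsilon\bar p$. Hence
\[
\frac12\int|p_+-p_-|\le\epsilon\int\bar p\le\frac\epsilon{1-\epsilon}\le8e^{-M^2/(256n)}.
\]
Finally, let $\pi_\pm$ be the law of $\theta_{\tau\sqrt{v_\pm}}$ given $|\tau-1|\le\tau_0/2$. These priors are carried by $\Theta^*$, and the conditioning removes probability at most $2e^{-n/K}$. Apply Lemma 5 with $J\le KM\le Kn$. \eop

\noindent{\bf Proof of Theorem 1.} {\it Upper bounds.} By Lemma 3, except with probability $\eta/(4k)$, the event $\mathcal E$ holds for every series and every $\hat\varphi_j^i$ is within $(nk)^{-2}$ of $\varphi_j^{\circ i}$. Condition on $\tilde Q_1,\ldots,\tilde Q_k$ lying in these events $\mathcal E$. The root mean square of the $\|\varphi_j^{\circ i}\|$ is $O_p(1+V^{1/2})$, and $V\le Kk$. By the Cauchy--Schwarz inequality, replacing the $\hat\varphi_j^i$ with the $\varphi_j^{\circ i}$ changes $k\hat T$ and $\hat\Sigma^{1/2}$ by $O_p(n^{-2})$, uniformly over the class. This is negligible here and in Theorem 2, so we make the replacement.

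Put $\dot U_j=U_j-\mu_j$, $\dot W_j=W_j-\mu_j$ and $D_\mu^2=k^{-1}\sum_j\|\mu_j-\bar\mu\|^2$. The $2k$ variables $\dot U_j,\dot W_j$ are independent and centred, and
\begin{equation}\label{decomp}
k\hat T=kD_\mu^2+\sum_j\langle\mu_j-\bar\mu,\dot U_j+\dot W_j\rangle
+\sum_j\langle\dot U_j,\dot W_j\rangle-\frac1k\sum_{j,j'}\langle\dot U_j,\dot W_{j'}\rangle .
\end{equation}
By Lemma 4(i), the last three terms are centred with variances at most $2kD_\mu^2V$, $kV^2$ and $V^2$. Therefore
\begin{equation}\label{var}
E(\hat T-D_\mu^2)^2\le K(D_\mu^2\rho^2+\rho^4).
\end{equation}
Under $H_0$, Lemma 4(ii) gives $D_\mu\le K(nk)^{-2}$. In general, (A.3) gives $\|\varphi_j-\Pi\varphi_j\|\le Km^{-s-1}$, so that $|D_\mu-D|\le K\rho$. By Chebyshev's inequality, the test $\hat T>C\rho^2$ has size at most $\eta/2$ for a large constant $C$. It has power at least $1-\eta/2$ when $D\ge C'\rho$, for a larger constant $C'$.

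With observed errors, let $U_j$ and $W_j$ be the averages of $\Phi(\varepsilon_{j,t})$ over the two halves of the sample. The same calculation applies with $\mu_j=\varphi_j$ and $V=K/n$, and gives the rate $n^{-1/2}k^{-1/4}$.

{\it Lower bounds.} It suffices to find priors on the null and on the alternative whose mixture laws are at total variation distance less than $1-\eta$. We use the following consequence of (\ref{D}): if every $F_j$ with $j\le k/2$ is at $L^2$ distance at least $\delta$ from every $F_j$ with $j>k/2$, then $D^2\ge2\delta^2/9$.

For the first term of (\ref{rate}) we use the standard random sign prior (Ingster and Suslina (2003)). Take a nonzero, even, smooth and compactly supported $g$ with $\int gf_0=\int x^2gf_0=0$. Let every parameter equal $\theta^*$. Under the null let every $f_j=f_0$. Under the alternative, for $j>k/2$, let $f_j=f_0(1\pm\delta g)$ with independent fair signs. For small $\delta$ these models satisfy the assumptions, and $D\ge\delta/K$.

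If $2n$ errors are observed from each series, the $\chi^2$ divergence of the alternative mixture from the null is at most
\[
\Bigl\{\cosh\Bigl(2n\delta^2\!\int g^2f_0\Bigr)\Bigr\}^k-1\le\exp(Kkn^2\delta^4)-1 .
\]
This is as small as we wish when $\delta$ is a small multiple of $n^{-1/2}k^{-1/4}$. The lower bound for $\rho^{\rm obs}_{n,k}$ follows. Since $ke^{-n/K}\to0$, Lemma 5 gives the same bound for $\rho^*_{n,k}$.

For the second term take
\begin{equation}\label{M}
M=16\bigl[n\log\{32k/(1-\eta)\}\bigr]^{1/2}\le K(n\lambda)^{1/2}.
\end{equation}
Under the null, draw all series independently from $(\pi_+,F_+)$. Under the alternative, draw those with $j>k/2$ from $(\pi_-,F_-)$ instead. By Proposition 1, $D\ge K^{-1}(n\lambda)^{-(s+1)/2}$, and the total variation distance is at most $(1-\eta)/4+Kke^{-n/K}<1-\eta$. The larger of the two lower bounds is at least $\rho/K$. \eop

\noindent{\bf Proof of Theorem 2.} The exceptional probability $\eta/(4k)$ now tends to zero. We may therefore condition and replace the estimators as in the preceding proof. All bounds below are uniform in the conditioning.

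The variables $\dot U_j,\dot W_j,U_j',W_j'$ are centred and have the same covariance operator $C_j$, which is half that of $\varphi_j^{\circ1}$. Hence $\langle\dot U_j,\dot W_j\rangle$ and $\langle U_j',W_j'\rangle$ both have mean zero and variance ${\rm tr}\,C_j^2$. Their $r$th absolute moments are at most $V^r$. Put $\Sigma=\sum_j{\rm tr}\,C_j^2$. By Lemma 4,
\[
\frac k{Kn^2}\le\Sigma\le kV^2,\qquad\frac{kV^r}{\Sigma^{r/2}}\le Kk^{1+\zeta r-r/2}\longrightarrow0 .
\]
Both arrays thus satisfy Lyapunov's condition. The central limit theorem and the accompanying law of large numbers for squares give
\[
\Sigma^{-1/2}\sum_j\langle\dot U_j,\dot W_j\rangle\stackrel d\longrightarrow\mathcal N(0,1),\qquad\hat\Sigma/\Sigma\stackrel p\longrightarrow1 .
\]
Under $H_0$ we have $D_\mu\le K(nk)^{-2}$. Since $V\le Kk^\zeta/n$, the other three terms in (\ref{decomp}) are $o_p(k^{1/2}/n)$. This proves (i).

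If $D/\rho\to\infty$, then (\ref{var}) and $|D_\mu-D|\le K\rho$ give $\hat T/D^2\to1$ in probability. As $\Sigma^{1/2}\le k^{1/2}V\le Kk\rho^2$, (ii) follows. \eop

\noindent{\bf Proof of Corollary 1.} By Lemmas 3 and 4, with probability at least $1-\eta$,
\[
\|\bar U-\varphi\|\le K\{(V/k)^{1/2}+m^{-s-1}+(nk)^{-2}\}\le K\epsilon_{n,k}.
\]
Let $\mathcal Mg$ be the projection of $\bar U$ onto the range of $\mathcal M$. Setting $\hat F=g$ on $(-\infty,0)$ and $\hat F=1-g$ on $[0,\infty)$ proves the upper bound.

For the lower bound, compare first $k$ series drawn from $(\pi_+,F_+)$ with $k$ series drawn from $(\pi_-,F_-)$, with $M$ as in (\ref{M}). Compare next the common densities $f_0$ and $f_0(1+\delta g)$ at $\theta^*$, where $g$ is the function in the proof of Theorem 1 and $\delta$ is a small multiple of $(nk)^{-1/2}$. In the second case the $\chi^2$ divergence for $2nk$ errors is at most $(1+K\delta^2)^{2nk}-1$. By Proposition 1 and Lemma 5, the total variation distance is at most $1/2$ in both cases. In each case, under one of the two hypotheses, any estimator errs by at least half the distance between the two distribution functions with probability at least $1/4$. \eop

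\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andreou, E. and Werker, B. J. M. (2015). Residual-based rank specification tests for AR--GARCH type models. {\it J. Econometrics} {\bf185}, 305--331.
\item Berkes, I. and Horv\'ath, L. (2003). Limit results for the empirical process of squared residuals in GARCH models. {\it Stochastic Process. Appl.} {\bf105}, 271--298.
\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. {\it Bernoulli} {\bf9}, 201--227.
\item Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. {\it J. Econometrics} {\bf31}, 307--327.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
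\item Chandra, S. A. (2008). Testing the equality of error distributions from $k$ independent GARCH models. arXiv:0812.0838.
\item Chandra, S. A. and Taniguchi, M. (2003). Asymptotics of rank order statistics for ARCH residual empirical processes. {\it Stochastic Process. Appl.} {\bf104}, 301--324.
\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. {\it Ann. Math. Statist.} {\bf29}, 972--994.
\item Efromovich, S. (2005). Estimation of the density of regression errors. {\it Ann. Statist.} {\bf33}, 2194--2227.
\item Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. {\it Econometrica} {\bf50}, 987--1007.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jim\'enez-Gamero, M. D. and Franco-Pereira, A. M. (2021). Testing the equality of a large number of means of functional data. {\it J. Multivariate Anal.} {\bf185}, 104778.
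\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). {\it Characterization Problems in Mathematical Statistics}. Wiley.
\item Kiefer, J. (1959). $K$-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v.~Mises tests. {\it Ann. Math. Statist.} {\bf30}, 420--447.
\item Kim, I. (2021). Comparing a large number of multivariate distributions. {\it Bernoulli} {\bf27}, 419--441.
\item Klar, B., Lindner, F. and Meintanis, S. G. (2012). Specification tests for the error distribution in GARCH models. {\it Comput. Statist. Data Anal.} {\bf56}, 3587--3598.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\item Koul, H. L. and Ling, S. (2006). Fitting an error distribution in some heteroscedastic time series models. {\it Ann. Statist.} {\bf34}, 994--1012.
\item Ling, S. (2007). Self-weighted and local quasi-maximum likelihood estimators for ARMA--GARCH/IGARCH models. {\it J. Econometrics} {\bf140}, 849--873.
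\item Nemirovsky, A. S. and Yudin, D. B. (1983). {\it Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. {\it Econometrica} {\bf16}, 1--32.
\item Puri, M. L. (1964). Asymptotic efficiency of a class of $c$-sample tests. {\it Ann. Math. Statist.} {\bf35}, 102--121.
\item Rizzo, M. L. and Sz\'ekely, G. J. (2010). DISCO analysis: a nonparametric extension of analysis of variance. {\it Ann. Appl. Statist.} {\bf4}, 1034--1055.
\item Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.
\item Wu, W. B. (2005). Nonlinear system theory: another look at dependence. {\it Proc. Natl. Acad. Sci. USA} {\bf102}, 14150--14154.
\item Zhan, D. and Hart, J. D. (2014). Testing equality of a large number of densities. {\it Biometrika} {\bf101}, 449--464.
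\end{list}

\end{document}
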